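# Identifiability of Mixed Traffic Systems from the Measurements of a Single Automated Vehicle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a ring-road carrying one connected and automated vehicle (CAV) and an unknown number of heterogeneous human-driven vehicles (HDVs). The CAV measures only its own spacing and velocity, and we ask whether these measurements determine the individual drivers and their order. The data are noise-free responses to small maneuvers, repeated from one initial state on an arbitrarily short time interval. The linearized model never reveals the order, but the nonlinear model does in two settings. First, for smooth car-following laws that satisfy an explicit generic condition, experiments from equilibrium determine the number of drivers and each driver's law near equilibrium, up to a spacing offset. Second, within the optimal velocity model (OVM) with nowhere affine desired-speed functions, neither genericity nor an equilibrium start is needed, and all velocity trajectories are determined as well. We also classify the ambiguities caused by affine OVM drivers starting from equilibrium. Finally, for $m$ OVM drivers of two types with a common, strictly string-stable linearization, the smallest distance between the quadratic frequency responses of two orderings is $e^{-\Theta(\sqrt m)}$.

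## I. Introduction

A single CAV can suppress stop-and-go waves in a platoon of HDVs [2]. Model-based controllers for this task use the dynamics of the human drivers, listed in the order in which they drive. An HDV, however, announces neither its dynamics nor its place in the platoon.

Mousavi, Bahrami, and Kouvelas [1] proved that the linearized heterogeneous platoon is detectable from the CAV's own states, and they treated unknown driver parameters as an uncertainty to be tolerated. This suggests asking whether the same two measurements determine the model itself. We review related work and then describe our answer.

### A. Literature Review

The linearized ring is studied in [1], [3], [4]. In that model, the CAV sees the product of the drivers' transfer functions, which is unchanged when the drivers are permuted. Nonlinear simulations do show an effect of the vehicle sequence [5], but this does not imply that the sequence can be recovered.

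The closest work on traffic is that of Wang, Delle Monache, and Work [6]. They establish local, generic parameter identifiability for four car-following models, for one follower whose spacing and leader are observed. The number of hidden vehicles between two measured vehicles is estimated in [7] by a search over simulated platoons.

Uniqueness theorems for systems with one static nonlinearity go back to Boyd and Chua [8], and cascades of filters and power nonlinearities are treated in [9]. Fefferman [10] and Vanelli and Hendrickx [11] study the recovery of weights in static layered networks with a known activation function. For acyclic networks with unknown edge functions, Vizuete and Hendrickx [12] show that measuring the sinks suffices when the graph is known and every node is excited; see [13] for continuous time. In our problem, the length of the chain is unknown, each link is an unknown nonlinear differential equation, and no interior node is excited or measured.

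We borrow several ideas. High-frequency injection is used in [14] to create additional outputs, and higher-order linearization is an established tool in inverse problems [15]. Part of the proof of Theorem 1 is a local form of the uniqueness of minimal realizations [16]. Separating binary words by polynomials with restricted coefficients is familiar from trace reconstruction [17].

### B. Contributions

All results concern exact data and smooth laws that increase strictly with the leader's velocity, in the sense of (1) below. Laws are determined up to spacing offsets, which cannot be observed.

- We give a generic condition on a single driver with the following property. If every driver satisfies it, small maneuvers from equilibrium determine the length of the platoon and the ordered list of laws near equilibrium (Theorem 1). No parametric form is assumed.
- Within the OVM with nowhere affine desired-speed functions, the first two variations of the response along one maneuver suffice (Theorem 2). The initial state is arbitrary and unknown. Among maneuvers that agree near the initial time, at most one per driver is excluded.
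- When affine OVM drivers are also allowed, we characterize the platoons that cannot be distinguished by small maneuvers from equilibrium (Theorem 3).
- For two OVM types with a common linearization, the smallest distance between the quadratic frequency responses of two orderings is $e^{-\Theta(\sqrt m)}$ under strict string stability. It is bounded away from zero under string instability (Theorem 4).

### C. Outline

Section II formulates the problems. Section III extracts information about the first driver from the response. Sections IV and V treat general laws and the OVM, respectively. Section VI gives counterexamples and the result on precision, and Section VII concludes.

## II. Preliminaries

Smooth means $C^\infty$, and letter subscripts on a function denote partial derivatives. We fix any $T>0$ and let $\mathcal E$ be the space of smooth functions on $[0,T]$ that vanish near $t=0$. Quantities belonging to a second platoon carry a tilde. The following two facts are used only for Theorem 4.

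**Fact 1** ([18]). Let $\mathcal P_N$ be the set of nonzero polynomials of degree at most $N$ with coefficients in $\{-1,0,1\}$. There are absolute constants $C_1,c_1>0$ such that, for $N\ge2$,
$$e^{-C_1\sqrt N}\le \min_{P\in\mathcal P_N}\ \max_{[0,1]}|P|\le e^{-c_1\sqrt N}.$$

**Fact 2** (two-constants theorem for a slit disc [19]). There is an absolute constant $\nu>0$ with the following property. If a polynomial satisfies $|P|\le M$ on $|z-1|\le 2r$ and $|P|\le\epsilon$ on $[1-2r,1]$, where $\epsilon\le1\le M$, then $|P|\le\epsilon^\nu M$ on $|z-1|\le r$.

### A. Modeling the Platoon and the Measurements

We index the CAV by $0$ and the HDVs behind it by $1,\dots,m$, with $m\ge1$. Vehicle $i$ has position $p_i$ and velocity $v_i$. The spacing of HDV $i$ is $s_i=p_{i-1}-p_i$. We write the nonlinear model of [1] as
$$\dot s_i=v_{i-1}-v_i,\qquad \dot v_i=F_i(s_i,v_i,v_{i-1}),\qquad F_{i,w}>0, \tag{1}$$
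where $F_i(s,v,w)$ is smooth on an open set.

At an equilibrium $(s_i^*,v^*,v^*)$, put $\beta_{i1}=F_{i,s}$, $\beta_{i2}=-F_{i,v}$, and $\beta_{i3}=F_{i,w}$. The linearized driver has the transfer function
$$G_i(\lambda)=\frac{\beta_{i3}\lambda+\beta_{i1}}{d_i(\lambda)},\qquad d_i(\lambda)=\lambda^2+\beta_{i2}\lambda+\beta_{i1}.$$

An *OVM driver* has the law
$$F_i=\alpha_i\big(V_i(s)-v\big)+\theta_i(w-v), \tag{2}$$
where $\alpha_i,\theta_i>0$, and $V_i$ is smooth with $V_i'>0$ on an open interval. The driver is *affine* if $V_i$ is affine, and *curved* if $V_i$ is affine on no subinterval. The cosine profile used in [1] is curved between its stopping and free-flow spacings.

A *platoon* is an ordered list of laws together with the initial values $s_i(0),v_i(0)$. A *maneuver* is a smooth CAV trajectory $p=p_0$, taken up to an additive constant, for which (1) has a solution on $[0,T]$. The CAV executes it with the control $u=\ddot p$. The *cruising maneuver* is $p^*(t)=v^*t$.

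On a ring, the CAV follows vehicle $m$, so its own spacing satisfies $\dot s_0=v_m-v_0$. Its own states therefore give the *response*
$$\mathcal R(p)=p_m-p_m(0).$$
On an open-road, the same response is available if vehicle $m$ transmits its velocity, and all results apply to that case too.

For $h\in\mathcal E$, let $\mathcal R'h$ and $\mathcal R''[h]$ be the first and second derivatives of $\mathcal R(p+\epsilon h)$ at $\epsilon=0$. Two platoons *agree to second order at $p$* if these derivatives coincide for all $h\in\mathcal E$. They are *indistinguishable near $p$* if, for some $r\ge2$ and $\epsilon>0$, their responses coincide on
$$U=\{p+h:\ h\in\mathcal E,\ \|h\|_{C^r}<\epsilon\}. \tag{3}$$
In that case they agree to second order at every point of $U$.

Adding a constant to $s_i(0)$ and translating the first argument of $F_i$ accordingly changes no velocity. Such *spacing offsets* cannot be observed. A known circumference fixes only their sum.

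**Problem 1:** Decide whether indistinguishable platoons have the same drivers in the same order, up to spacing offsets.

**Problem 2:** Determine how close the quadratic responses of two different orderings can be.

## III. Variations of the Response

Fix a maneuver $p$, and let $x_i$ and $y_i$ be the first and second variations of $p_i$ in the direction $h\in\mathcal E$. With coefficients evaluated along the trajectory, define
$$\mathcal D_i=\partial_t^2-F_{i,v}\partial_t+F_{i,s},\qquad \mathcal N_i=F_{i,w}\partial_t+F_{i,s}.$$
Differentiating (1) gives
$$\mathcal D_ix_i=\mathcal N_ix_{i-1},\qquad \mathcal D_iy_i=\mathcal N_iy_{i-1}+Q_i, \tag{4}$$
with $x_0=h$, $y_0=0$, and zero initial data. Here $Q_i$ is the Hessian form of $F_i$ evaluated at the vector $(x_{i-1}-x_i,\dot x_i,\dot x_{i-1})$.

Let $\psi_i(t,\tau)$ be the response of $x_m(t)$ to a unit impulse added to the $i$th equation at time $\tau\le t$. It is an entry of a transition matrix, so it is smooth in $(t,\tau)$. Define
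$$\phi(t,\tau)=F_{1,w}(\tau)\psi_1(t,\tau),\qquad a=\frac{F_{1,s}}{F_{1,w}},\qquad \kappa=\prod_{i=1}^mF_{i,w}>0.$$

An impulse in the first equation gives $x_1=(t-\tau)+O((t-\tau)^2)$. Each subsequent equation integrates the leading term once and multiplies it by $F_{i,w}(\tau)$. Hence
$$\phi(t,\tau)=\frac{(t-\tau)^m}{m!}\big(\kappa(\tau)+(t-\tau)e(t,\tau)\big) \tag{5}$$
with $e$ smooth. Since $\mathcal R'h=\int_0^t\phi\,(\dot h+ah)\,d\tau$, integration by parts yields
$$\mathcal R'h(t)=\int_0^tK(t,\tau)h(\tau)\,d\tau,\qquad K=a(\tau)\phi-\partial_\tau\phi. \tag{6}$$
By (5),
$$K(t,\tau)=\kappa(\tau)\frac{(t-\tau)^{m-1}}{(m-1)!}+O((t-\tau)^m). \tag{7}$$

The next lemma shows that a rapid oscillation excites the nonlinearity of the first driver only.

**Lemma 1.** Let $\chi\in\mathcal E$, and consider either of the following cases.

1. The laws are arbitrary, $h_\omega=\omega^{-1}\chi\sin\omega t$, and $b=F_{1,ww}/F_{1,w}$.
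2. All drivers follow the OVM, $h_\omega\in\mathcal E$ satisfies $h_\omega-\chi\cos\omega t\to0$ uniformly, and $b=\alpha_1V_1''(s_1)/\theta_1$.

Then
$$\lim_{\omega\to\infty}\mathcal R''[h_\omega](t)=\frac12\int_0^tb(\tau)\phi(t,\tau)\chi(\tau)^2\,d\tau. \tag{8}$$

*Proof:* By (4), $\mathcal R''[h]=\sum_i\int_0^t\psi_iQ_i\,d\tau$.

In case 1, $\mathcal N_1h_\omega=F_{1,w}\chi\cos\omega t+O(\omega^{-1})$. For $i\ge1$, both $x_i$ and $\dot x_i$ are integrals of this function against smooth kernels. They are therefore $O(\omega^{-1})$ uniformly, by integration by parts. Thus $Q_1=F_{1,ww}\chi^2\cos^2\omega t+o(1)$, and $Q_i=o(1)$ for $i\ge2$.

In case 2, formula (6), applied to the first $i$ drivers, shows that $x_i\to0$ uniformly for $i\ge1$. Moreover, $Q_i=\alpha_iV_i''(s_i)(x_{i-1}-x_i)^2$. Thus $Q_1=\alpha_1V_1''(s_1)\chi^2\cos^2\omega t+o(1)$, and $Q_i=o(1)$ for $i\ge2$.

In both cases, (8) follows because $\cos^2\omega t$ converges weakly to $1/2$. ∎

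The function $h_\omega$ is only a direction of differentiation. For each $\omega$, the quantity $\mathcal R''[h_\omega]$ is determined by maneuvers in $U$, however small $U$ is.

**Lemma 2.** Let two platoons agree to second order at $p$, and let the same case of Lemma 1 apply to both. Then $m=\tilde m$, $b=\tilde b$ on $[0,T]$, and $a=\tilde a$ wherever $b\ne0$.

*Proof:* Since $h$ and $\chi$ are arbitrary, (6) and (8) give $K=\tilde K$ and $b\phi=\tilde b\tilde\phi$. By (7), $m=\tilde m$ and $\kappa=\tilde\kappa$. The leading term in (5) then gives $b=\tilde b$.

For $\tau$ in the relatively open set where $b\neq0$, we obtain $\phi=\tilde\phi$. There, (6) gives $(a-\tilde a)\phi=0$. As $\phi(t,\tau)>0$ for $t$ slightly larger than $\tau$, we get $a(\tau)=\tilde a(\tau)$. The endpoint $\tau=T$ follows by continuity. ∎

**Lemma 3.** Let two platoons of length $m$ agree to second order at $p$, and let $j<m$. Suppose that the subplatoons $1,\dots,j$ also agree to second order at $p$, and that $v_j=\tilde v_j$. Then the subplatoons $j+1,\dots,m$ agree to second order at the maneuver $p_j$.

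*Proof:* Let $\mathcal S$ be the response of drivers $j+1,\dots,m$. The chain rule gives
$$\mathcal R'h=\mathcal S'x_j,\qquad \mathcal R''[h]=\mathcal S''[x_j]+\mathcal S'y_j, \tag{9}$$
where $x_j,y_j\in\mathcal E$ are the same for both platoons. The map $h\mapsto x_j$ sends $\mathcal E$ onto $\mathcal E$. Indeed, since $F_{i,w}>0$, equation (4) is a regular first-order equation for $x_{i-1}$ when $x_i$ is given. Hence (9) gives first $\mathcal S'=\tilde{\mathcal S}'$ and then $\mathcal S''=\tilde{\mathcal S}''$. ∎

## IV. Identifiability: General Car-Following Laws

For a law $F$, put $A=F_s/F_w$ and $B=F_{ww}/F_w$. Lemma 2 says that, where $B\ne0$, the CAV effectively measures $A$ and $B$ for the first driver.

We call a driver *nondegenerate* at its equilibrium if $F_{ww}\ne0$ there and, for some constant linear combination $Y$ of $A$ and $B$, the system
$$\dot s=w-v,\qquad \dot v=F(s,v,w) \tag{10}$$
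with input $w$ and output $Y$ has a controllable and observable linearization. Controllability is equivalent to
$$\beta_1-\beta_2\beta_3+\beta_3^2\ne0. \tag{11}$$

**Property 1.** A driver is nondegenerate whenever its first and second derivatives at equilibrium lie outside a fixed proper algebraic set. A driver following the intelligent driver model (IDM) [20] at a speed $v^*>0$ is nondegenerate whenever (11) holds.

*Proof:* Take $Y=A$. For fixed first derivatives of $F$, the vector $(A_s,A_v)$ can be assigned freely through $F_{ss}$ and $F_{sv}$. The value $(1,0)$ makes the linearization observable. Thus the observability determinant, after clearing powers of $F_w$, is a nonzero polynomial in the derivatives. So are $F_{ww}$ and the left side of (11). This proves the first claim.

The IDM is
$$F=a_0\big[1-(v/v_{\rm f})^4-(S/s)^2\big],\qquad S=S_0+T_0v+cv(v-w),$$
with positive parameters. Near equilibrium, $A=S/(cvs)$ and $B=-cv/S\ne0$, so $AB=-1/s$. If $A^*,B^*$ are the equilibrium values, then $Y=B^*A+A^*B$ has differential $ds/(s^*)^2$ at equilibrium. This output makes the linearization observable. ∎

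**Theorem 1.** Let two platoons of the form (1) start in equilibrium at speed $v^*$ and be indistinguishable near $p^*$. Suppose that every driver of the first platoon is nondegenerate. Then $m=\tilde m$ and, for every $i$,
$$F_i(s_i^*+\sigma,v,w)=\tilde F_i(\tilde s_i^*+\sigma,v,w)$$
for all $(\sigma,v,w)$ near $(0,v^*,v^*)$.

*Proof:* Lemma 2 gives $m=\tilde m$. We use deviations from equilibrium as coordinates, and we shrink the set $U$ in (3) finitely many times.

Assume that the first $j-1$ laws agree near equilibrium. Then $w=v_{j-1}$ is the same in both platoons for every maneuver in $U$. By Lemma 3, or by hypothesis if $j=1$, the subplatoons $j,\dots,m$ agree to second order at each resulting maneuver $p_{j-1}$.

Write (10) for driver $j$ as $\dot\xi=f(\xi,w)$, with $\xi=(s,v)$. Form $\tilde Y$ from $\tilde A,\tilde B$ with the same coefficients as $Y$. Since $B\ne0$ near equilibrium, Lemma 2 gives
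$$Y(\xi(t),w(t))=\tilde Y(\tilde\xi(t),w(t)) \tag{12}$$
for all $t\in[0,T]$ and all maneuvers in $U$.

We first express $\tilde\xi$ through $\xi$ and $w$. As in the proof of Lemma 3, the first variation of $w$ at $p^*$ ranges over all of $\mathcal E$. Linearizing (12) therefore shows that the two linearized systems have the same transfer function. It has degree two by nondegeneracy, so the second linearization is also observable. Define
$$\mathcal O(\xi,w,w_1)=\big(Y,\ Y_\xi f+Y_ww_1\big),$$
and define $\tilde{\mathcal O}$ likewise. Equation (12) and its time derivative say that $\mathcal O(\xi,w,\dot w)=\tilde{\mathcal O}(\tilde\xi,w,\dot w)$. The derivative of $\tilde{\mathcal O}$ with respect to $\tilde\xi$ at the origin is the observability matrix. The implicit function theorem thus gives a smooth map $\Psi$, with $\Psi(0)=0$, such that
$$\tilde\xi(t)=\Psi(\xi(t),w(t),\dot w(t)) \tag{13}$$
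for all maneuvers in $U$.

Next, the vectors $(\xi(T),w(T),\dot w(T),\ddot w(T))$ obtained from $U$ fill a neighborhood of $0\in\mathbb R^5$. Indeed, in the linearized system, the last three entries can be prescribed by a variation of $w$ in $\mathcal E$. By controllability, the first two can then be corrected by a variation supported inside $(0,T)$. The claim follows from the inverse function theorem on a five-dimensional family of maneuvers.

Differentiating (13) at $t=T$ therefore gives
$$\Psi_\xi f(\xi,w)+\Psi_ww_1+\Psi_{w_1}w_2=\tilde f(\Psi,w)$$
for all $(\xi,w,w_1,w_2)$ near $0$. Varying $w_2$ shows that $\Psi_{w_1}=0$. Varying $w_1$ then shows that $\Psi_w=0$. Hence $\Psi=(\Psi^1(s,v),\Psi^2(s,v))$, and the first component of the identity reads
$$\Psi^1_s\,(w-v)+\Psi^1_v\,F_j(s,v,w)=w-\Psi^2.$$
Two derivatives in $w$ give $\Psi^1_v=0$, because $F_{j,ww}\ne0$. One derivative then gives $\Psi^1_s=1$. Thus $\Psi^1=s$ and $\Psi^2=v$. The second component now reads $F_j=\tilde F_j$, which completes the induction. ∎

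**Remark 1.** The second platoon is not assumed to be nondegenerate. Also, the hypothesis concerns each driver separately. Drivers may be repeated or share a linearization, and a zero of one driver may cancel a pole of another.

## V. Identifiability: Optimal Velocity Model

The OVM has $F_{ww}=0$, so Theorem 1 does not apply. We use case 2 of Lemma 1 instead. There $a=\alpha_1V_1'(s_1)/\theta_1$, and hence
$$\dot a=b\,\dot s_1. \tag{14}$$
Wherever $b\neq0$, the data thus give $v_1=v_0-\dot a/b$ without any knowledge of the driver's parameters.

### A. Without Affine Drivers

A maneuver is *informative* if none of $\dot v_1,\dots,\dot v_m$ has the form $ce^{\gamma t}$ on $[0,T]$, with $c,\gamma\in\mathbb R$ and $c=0$ allowed. In that case no $s_i$ is constant, since a constant $s_i$ gives $\ddot v_i=-\alpha_i\dot v_i$.

**Property 2.** For any OVM platoon and any maneuver $p$, at most $m$ maneuvers in $p+\mathcal E$ fail to be informative. If the platoon starts in equilibrium, the only such maneuver in $p^*+\mathcal E$ is $p^*$.

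*Proof:* Given $v_i$, the spacing is the unique solution of $\theta_i\dot s_i=\dot v_i+\alpha_iv_i-\alpha_iV_i(s_i)$ with the given initial value. So $v_i$ determines $v_{i-1}=v_i+\dot s_i$ and, by iteration, the maneuver.

Two maneuvers in $p+\mathcal E$ produce the same trajectories near $t=0$. If $\dot v_i$ is exponential for both, then $v_i$ is the same on all of $[0,T]$, and the maneuvers coincide. Each $i$ therefore excludes at most one maneuver. From equilibrium, that maneuver is $p^*$ for every $i$. ∎

**Lemma 4.** Let two OVM platoons with curved first drivers agree to second order at a maneuver that is informative for the first platoon. Then $v_1=\tilde v_1$, $\alpha_1=\tilde\alpha_1$, and $\theta_1=\tilde\theta_1$. The difference $\sigma_1=\tilde s_1-s_1$ is constant, and $\tilde V_1(\cdot+\sigma_1)=V_1$ on $s_1([0,T])$. Moreover, the two first drivers agree to second order.

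*Proof:* We omit the index $1$. By Lemma 2 and (14), $\dot s=\dot{\tilde s}$ wherever $b\ne0$. On any interval where $b=\tilde b=0$, both $s$ and $\tilde s$ are constant, because the drivers are curved. Hence $\dot s=\dot{\tilde s}$ on a dense set, and so everywhere. It follows that $v=\tilde v$.

By (14), $a-\tilde a$ is constant. Since $s$ is not constant and $V$ is curved, $b$ is nonzero somewhere. Lemma 2 then gives $a=\tilde a$ everywhere. Differentiating the two laws in time, we obtain
$$\frac{\ddot v+\alpha\dot v}{\theta}=a\dot s+\ddot s=\frac{\ddot v+\tilde\alpha\dot v}{\tilde\theta}.$$
If $\theta\ne\tilde\theta$, then $\ddot v$ is a constant multiple of $\dot v$, which is excluded. So $\theta=\tilde\theta$, and $\dot v\not\equiv0$ gives $\alpha=\tilde\alpha$.

The laws now give $V(s(t))=\tilde V(\tilde s(t))$. Finally, the coefficients of (4) for the first driver depend only on $\alpha,\theta,a,b$, so they agree. ∎

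**Theorem 2.** Consider two platoons of curved OVM drivers, with arbitrary and possibly different initial states. Suppose that one of the following holds:

1. they agree to second order at one maneuver $p$ that is informative for the first platoon;
2. they are indistinguishable near some maneuver $p$.

Then $m=\tilde m$. For every $i$, we have $\alpha_i=\tilde\alpha_i$ and $\theta_i=\tilde\theta_i$. Under the maneuver $p$, we have $v_i=\tilde v_i$ on $[0,T]$, the difference $\sigma_i=\tilde s_i-s_i$ is constant, and
$$\tilde V_i(s+\sigma_i)=V_i(s)\qquad\text{for all }s\in s_i([0,T]).$$

*Proof:* Lemma 2 gives $m=\tilde m$. In case 1, Lemma 4 identifies the first driver, and Lemma 3 removes it. The maneuver $p_1$ is informative for the remaining drivers, so the result follows by induction.

In case 2, fix $0\ne h\in\mathcal E$. By Property 2, case 1 applies to $p+\epsilon h$ for all sufficiently small $\epsilon\ne0$. This gives equality of the gains, and letting $\epsilon\to0$ gives $v_i=\tilde v_i$ under $p$. The remaining claims follow from (1) and (2). ∎

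**Remark 2.** If the two platoons have the same laws, then $V_i'>0$ forces $\sigma_i=0$. Thus, for all parameter values, any two initial states of a curved OVM platoon that admit a common maneuver can be distinguished by the CAV. The linearization is detectable [1], but it is unobservable whenever a zero of one driver cancels a pole of a driver ahead.

### B. With Affine Drivers

Adjacent affine drivers starting in equilibrium can be exchanged without changing the response. We show that all ambiguity stays inside groups of such drivers.

The curved drivers divide a platoon into *runs* of consecutive affine drivers, which may be empty. The transfer function of a run is the product of its $G_i$. Its relative degree equals the length of the run.

**Theorem 3.** Let two OVM platoons start in equilibrium at speed $v^*$, and let every driver be curved or affine. The platoons are indistinguishable near $p^*$ if and only if all of the following hold:

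1. they have the same length, and their curved drivers occupy the same positions;
2. corresponding curved drivers have the same $\alpha_i$, the same $\theta_i$, and the same function $V_i(s_i^*+\cdot)$ near $0$;
3. corresponding runs have the same transfer function.

*Proof:* Sufficiency follows by composing the responses of the runs and the curved drivers. For necessity, fix $p\in U\setminus\{p^*\}$. By Property 2, it is informative for both platoons, and Lemma 2 gives $m=\tilde m$.

Let $\ell$ and $\tilde\ell$ be the lengths of the initial runs, with $\ell\le\tilde\ell$ by symmetry. Let $\Gamma$ and $\tilde\Gamma$ be the transfer functions of the first $\ell$ drivers. If $\ell=m$, then $\mathcal R'=\tilde{\mathcal R}'$ gives $\Gamma=\tilde\Gamma$, and we are done.

Suppose that $\ell<m$. The ratio $M=\tilde\Gamma/\Gamma$ has relative degree zero and satisfies $M(0)=1$. It acts on $\mathcal E$ as $Mx=\mu x+q*x$, with $\mu>0$ and $q$ real-analytic.

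Let $\mathcal S,K,\phi,\kappa,a,b$ now refer to drivers $\ell+1,\dots,m$, with each platoon linearized along its own trajectory. The first $\ell$ drivers have zero second variation. So (9) gives
$$\mathcal S'x=\tilde{\mathcal S}'(Mx),\qquad \mathcal S''[x]=\tilde{\mathcal S}''[Mx]\qquad(x\in\mathcal E).$$
For $x=\chi\cos\omega t$, we have $Mx=\mu\chi\cos\omega t+O(\omega^{-1})$. Hence (6) and Lemma 1 give
$$K(t,\tau)=\mu\tilde K(t,\tau)+\int_\tau^t\tilde K(t,\sigma)q(\sigma-\tau)\,d\sigma,\qquad b\phi=\mu^2\tilde b\tilde\phi. \tag{15}$$
The leading terms as $t\downarrow\tau$ yield $\kappa=\mu\tilde\kappa$ and $b=\mu\tilde b$.

Driver $\ell+1$ of the first platoon is curved, and its spacing is not constant. There is thus an open interval $I$ on which $\dot a=b\dot s_{\ell+1}\ne0$. For $\tau\in I$, we have $\phi=\mu\tilde\phi$. Substituting this into the first identity in (15) and integrating by parts gives
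$$\big[\mu(a-\tilde a)(\tau)-q(0)\big]\tilde\phi(t,\tau)=\int_\tau^t\tilde\phi(t,\sigma)\big[\tilde a(\sigma)q(\sigma-\tau)+q'(\sigma-\tau)\big]d\sigma. \tag{16}$$
By (5), the right side vanishes to a higher order than $\tilde\phi(t,\tau)$ as $t\downarrow\tau$. Therefore $\mu(a-\tilde a)=q(0)$ on $I$, and the integral in (16) is zero. In particular, $\tilde a$ is not constant on $I$.

Suppose that $q\not\equiv0$. If $q(0)\ne0$, choose $\tau\in I$ with $\tilde a(\tau)q(0)+q'(0)\ne0$. If $q(0)=0$, choose any $\tau\in I$, and note that $q=o(|q'|)$ at $0$ by analyticity. In both cases, the bracket in the integral has a fixed nonzero sign for $\sigma$ slightly larger than $\tau$. Since $\tilde\phi(t,\sigma)>0$ for small $t-\sigma>0$, the integral is nonzero for $t$ close to $\tau$. This is a contradiction.

Thus $M$ is constant, and $M(0)=1$ gives $\Gamma=\tilde\Gamma$. The remaining subplatoons have the same input and agree to second order there. Since $\tilde b=b\not\equiv0$, driver $\ell+1$ of the second platoon is also curved. Lemma 4 identifies this driver, and Lemma 3 removes it.

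The argument used only second-order agreement at one informative maneuver, so it can be repeated on the remaining drivers. This proves items 1 and 3. It also proves item 2, with the desired-speed functions agreeing on the spacings visited under $p$.

Finally, these spacings cover a neighborhood of $s_i^*$ as $p$ varies over $U\setminus\{p^*\}$. Indeed, $G_i\ne1$, so the first variation $x_{i-1}-x_i$ at $p^*$ is nonzero for some $h$. The maneuvers $p^*\pm\epsilon h$ then move $s_i$ to both sides of $s_i^*$. ∎

## VI. Examples and Required Precision

### A. Nonlinear Drivers Whose Order Is Invisible

Nonlinearity alone does not suffice in Theorem 1. In deviation variables, let
$$F_i(s,v,w)=v^2-\beta_{i2}v+\beta_{i1}+e^{-s}(\beta_{i3}w-\beta_{i1}),$$
with arbitrary positive $\beta_{i1},\beta_{i2},\beta_{i3}$. These are exactly the coefficients of its linearization. Following Newell's exponential substitution [21], put $Z_i=e^{-\bar p_i}-1$, where $\bar p_i$ is the position deviation. Then (1) becomes
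$$\ddot Z_i+\beta_{i2}\dot Z_i+\beta_{i1}Z_i=\beta_{i3}\dot Z_{i-1}+\beta_{i1}Z_{i-1}.$$
From equilibrium, $Z_m=G_m\cdots G_1Z_0$. All orderings of these drivers therefore have exactly the same response to small maneuvers.

### B. The Quadratic Response at Cruising

For an OVM platoon at equilibrium, equations (4) are time-invariant. With $\lambda=\lambda_1+\lambda_2$, the second variation has the transfer function
$$\mathcal Q(\lambda_1,\lambda_2)=\sum_{i=1}^m\frac{\alpha_iV_i''(s_i^*)(1-G_i(\lambda_1))(1-G_i(\lambda_2))}{d_i(\lambda)}\prod_{j<i}G_j(\lambda_1)G_j(\lambda_2)\prod_{j>i}G_j(\lambda). \tag{17}$$

Take curved drivers with a common $\alpha$, distinct $\theta_i$, $V_i'(s_i^*)=\theta_i$, and $V_i''(s_i^*)=c\,\theta_i$, where $c\ne0$. Then $G_i=\theta_i/(\lambda+\theta_i)$ and $d_i=(\lambda+\alpha)(\lambda+\theta_i)$. The fraction in (17) equals
$$\frac{\alpha c}{\lambda+\alpha}\big[G_i(\lambda)-G_i(\lambda_1)G_i(\lambda_2)\big].$$
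With $\Gamma=\prod_iG_i$, the sum telescopes to
$$\mathcal Q=\frac{\alpha c}{\lambda+\alpha}\big[\Gamma(\lambda)-\Gamma(\lambda_1)\Gamma(\lambda_2)\big].$$
All $m!$ orderings thus agree to second order at $p^*$. By Property 2 and Theorem 2, no two of them do so at any other common maneuver in $p^*+\mathcal E$. The word "informative" therefore cannot be removed from case 1 of Theorem 2.

### C. Precision Needed to Separate Orderings

Consider two OVM types with the same $\alpha$, $\theta$, and $V'(s^*)$, but different values of $V''(s^*)$. An ordering is a word $\eta\in\{0,1\}^m$, and $\mathcal Q_\eta$ denotes its quadratic response (17). For $m\ge2$, define
$$\Delta_m=\min_{\eta\ne\eta'}\ \sup_{\omega_1,\omega_2\in\mathbb R}\big|(\mathcal Q_\eta-\mathcal Q_{\eta'})(\mathrm i\omega_1,\mathrm i\omega_2)\big|,$$
where the minimum is over pairs of words with equally many ones. The common transfer function satisfies
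$$1-|G(\mathrm i\omega)|^2=\frac{\omega^2(\omega^2+\Lambda)}{|d(\mathrm i\omega)|^2},\qquad \Lambda=\alpha^2+2\alpha\theta-2\alpha V'(s^*). \tag{18}$$
The drivers are *strictly string stable* if $\Lambda>0$ and *string unstable* if $\Lambda<0$.

**Theorem 4.** If $\Lambda>0$, there are constants $C,c>0$, depending only on the two types, such that
$$e^{-C\sqrt m}\le\Delta_m\le e^{-c\sqrt m}$$
for all large $m$. If $\Lambda<0$, then $\inf_m\Delta_m>0$. Both lower bounds remain valid when the supremum is restricted to $\omega_2=-\omega_1$.

*Proof:* See Appendix.

**Remark 3.** The value $\mathcal Q(\mathrm i\omega,-\mathrm i\omega)$ gives the second-order shift in the CAV's mean spacing under a small sinusoidal maneuver. For these two types, that single curve determines the ordering. Theorem 4 concerns the quadratic response at cruising, per unit squared amplitude. Its upper bound is not claimed for other experiments.

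## VII. Conclusion

The two measurements that make a linearized mixed platoon detectable can also identify the nonlinear platoon. With exact data, they determine the number, order, and local laws of nondegenerate drivers starting from equilibrium, up to spacing offsets. Within the curved OVM, the same holds on the visited spacings, for all parameter values and from an unknown initial state.

These are uniqueness results, and we have not given an estimator that tolerates noise. Designing one, and treating platoons that mix OVM drivers with those of Theorem 1, remain open.

## Appendix

*Proof of Theorem 4:* Let $P(z)=\sum_i(\eta_i-\eta_i')z^{i-1}$. Put $g_1=G(\mathrm i\omega_1)$, $g_2=G(\mathrm i\omega_2)$, $g=G(\mathrm i\omega_1+\mathrm i\omega_2)$, and $\zeta=g_1g_2/g$. By (17),
$$\mathcal Q_\eta-\mathcal Q_{\eta'}=W\sum_i(\eta_i-\eta_i')(g_1g_2)^{i-1}g^{m-i}=Wg^{m-1}P(\zeta). \tag{19}$$
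Here $W$ is a fixed nonzero multiple of $(1-g_1)(1-g_2)/d(\mathrm i\omega_1+\mathrm i\omega_2)$, so it is bounded.

*Lower bounds.* Take $\omega_2=-\omega_1$. Then $g=1$ and $\zeta=|g_1|^2$. The modulus of (19) is at least a fixed positive multiple of
$$(1-\sqrt\zeta)^2|P(\zeta)|. \tag{20}$$

If $\Lambda>0$, then $\zeta$ ranges over $(0,1]$. Let $\rho=\max_{[0,1]}|P|$, so that $e^{-C_1\sqrt m}\le\rho\le m$ by Fact 1. Since $|P'|\le m^2$ on $[0,1]$, there is a point $\zeta\in(0,1-\rho/(2m^2)]$ with $|P(\zeta)|\ge\rho/2$. At that point, (20) is at least $\rho^3/(32m^4)$. This gives the first lower bound.

If $\Lambda<0$, then by (18) the range of $\zeta$ contains a fixed interval $J=[\zeta_1,\zeta_2]$ with $1<\zeta_1<\zeta_2$. On $J$, we have $|P(\zeta)|\ge|P^\#(1/\zeta)|$, where $P^\#(z)=z^{\deg P}P(1/z)$. The power series with coefficients in $\{-1,0,1\}$ and nonzero constant term form a compact family under locally uniform convergence in the unit disc. No member vanishes on an interval. Hence $\max_{\zeta\in J}|P^\#(1/\zeta)|$ has a positive lower bound independent of $P$ and $m$, and so does the maximum of (20).

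*Upper bound.* Let $\Lambda>0$, let $m$ be large, and put $N=\lfloor m/4\rfloor$. By Fact 1, choose $P_0\in\mathcal P_N$ with $|P_0|\le e^{-c_1\sqrt N}$ on $[0,1]$. Set
$$P(z)=z^N(1-z^{N+1})P_0(z).$$
Then $P\in\mathcal P_{m-1}$ and $P(1)=0$. Thus $P$ comes from two distinct words with equally many ones.

By (18), $|G(\mathrm i\omega)|\le\exp(-c_2\min\{\omega^2,1\})$ for some $c_2>0$. Fix $\delta\in(0,1)$, to be chosen below.

Suppose first that $\max\{|\omega_1|,|\omega_2|\}\ge\delta N^{-1/4}$. Every nonzero term of the sum in (19) has $i-1\ge N$. The modulus of (19) is therefore at most $|W|\,m\,e^{-c_2\delta^2\sqrt N}$.

Otherwise, both frequencies are small. The function $\zeta(\omega_1,\omega_2)$ is analytic near the origin and equals $1$ on both axes. Hence, for a constant $C_2$,
$$|\zeta-1|\le C_2|\omega_1\omega_2|\le r,\qquad r=C_2\delta^2N^{-1/2}.$$
On $|z-1|\le2r$, we have $|P_0|\le(N+1)e^{2rN}$. For large $m$, the segment $[1-2r,1]$ lies in $[0,1]$, so Fact 2 applies to $P_0$. Also, $|\zeta^N(1-\zeta^{N+1})|\le2e^{3rN}$. Together these give
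$$|P(\zeta)|\le2(N+1)\exp\big((5C_2\delta^2-\nu c_1)\sqrt N\big).$$
Choose $\delta$ so that $5C_2\delta^2\le\nu c_1/2$. Since $|g|\le1$, the two cases bound (19) by $e^{-c\sqrt m}$ for some $c>0$ and all large $m$. ∎
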